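# Lipschitz Constants for Near-Best Polynomial Approximation in the Uniform Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**—Best uniform approximation by real polynomials of degree at most $n\ge3$ is not Lipschitz continuous, while every linear projection can lose a factor of order $\log n$ in accuracy. We consider nonlinear operators whose error is always within a factor $1+\varepsilon$ of the best. For each fixed $\varepsilon>0$, we prove that their optimal Lipschitz constant has exact order $\log n$, both for algebraic polynomials on an interval and for trigonometric polynomials on the circle. For $0<\varepsilon\le1$, the constant lies between $c\,\varepsilon^{-1}\log n$ and $C\min\{\varepsilon^{-5}\log n,\ \varepsilon^{-1}\log^{7/2}(n/\varepsilon)\}$. The logarithmic upper bound comes from a strong unicity theorem for analytic functions, applied along a random walk in the unit disc.

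**Keywords**—Near-best approximation, Lipschitz constants, Strong uniqueness, Polynomial projections, Hardy spaces.

## 1. INTRODUCTION

Let $G$ be a finite-dimensional subspace of the space $C(T)$ of real continuous functions on a compact set $T$, with the supremum norm. For given data $f\in C(T)$, one wants to solve

$$\min_{g\in G}\|f-g\|.\tag{1}$$

A method for (1) should be accurate, and its answer should move little when $f$ is perturbed.

For the exact solution set $P_G(f)$, two constants describe the situation. The uniform strong unicity constant $\Gamma$ compares the excess error of $g$ with its distance from $P_G(f)$. The Lipschitz constant $\Lambda$ of $P_G$ measures stability, and an argument of Cheney [1] gives $\Lambda\le2/\Gamma$. Bartelt and Li [2] computed both constants when $\dim G=1$. As they recall from [3], however, $\Gamma>0$ requires $\{x:g(x)\neq0\}$ to be compact for every $g\in G$. This excludes the most important example. For polynomials of degree at most $n$ on an interval, $n\ge1$, one has $\Gamma=0$ and $\Lambda=\infty$ [4]. On $N$ equally spaced nodes $\Lambda$ is finite, but Damelin and Werman [5] show that it grows like $N^n$ for fixed $n$.

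The usual remedy is to replace $P_G$ by a linear projection. By the theorems of Faber and Kharshiladze–Lozinskii (cf. [1, Chapter 6]), its norm is at least $c\log n$. This logarithm is paid twice, once in the Lipschitz constant and once in the ratio of the error to $\operatorname{dist}(f,G)$. The first payment cannot be avoided. Indeed, Lindenstrauss [6] (see also [7, Chapter 7]) proved that an $L$-Lipschitz retraction of a Banach space onto a finite-dimensional subspace yields a linear projection of norm at most $L$. We ask whether the second payment can be avoided without increasing the order of the first.

A map $A:C(T)\to G$ is called an *$\varepsilon$-selection* if

$$\|f-Af\|\le(1+\varepsilon)\operatorname{dist}(f,G),\qquad\text{for all }f\in C(T).\tag{2}$$

Let $\Lambda_\varepsilon(G)$ be the infimum of the Lipschitz constants of such maps. Al'brekht [8] found that, with the dimension fixed, $1/\varepsilon$ is in general the correct order for subspaces of $C[0,1]$. Marinov [9] obtained estimates in arbitrary normed spaces. General constructions, such as taking a Steiner point of the set of near-best approximations, cost a power of the dimension. We know of no earlier bound for polynomials that grows more slowly than a power of $n$.

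**ASSUMPTION 1.** *The subspace $G$ is either $\mathcal P_n\subset C[-1,1]$ or $\mathcal T_n\subset C(\mathbb T)$, $\mathbb T=\mathbb R/2\pi\mathbb Z$, the real algebraic or trigonometric polynomials of degree at most $n$, and $n\ge3$.*

The letters $c,C$ denote positive absolute constants that may change from line to line. We prove that, for $0<\varepsilon\le1$,

$$c\,\frac{\log n}{\varepsilon}\ \le\ \Lambda_\varepsilon(\mathcal P_n)\ \le\ \Lambda_\varepsilon(\mathcal T_n)\ \le\ C\min\left\{\frac{\log n}{\varepsilon^5},\ \frac{\log^{7/2}(n/\varepsilon)}{\varepsilon}\right\}.\tag{3}$$

Thus one can stay within any fixed percentage of the best error, for every $f$, with the same order of stability as a minimal linear projection. The order in $n$ is exact for each $\varepsilon$. The joint order in $n$ and $\varepsilon$ is determined only up to a power of $\log(n/\varepsilon)$, and we make no claim about the cost of evaluating the operators.

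In Section 2, we study a minimax problem for analytic functions and show that its solution is strongly unique inside the disc. Section 3 turns this local estimate into the logarithmic upper bound and proves all of (3). The random functions and test functions needed there are constructed in Section 4.

Several ideas are borrowed. The duality in Lemma 2 belongs to the theory of $H^\infty$ optimization and polynomial hulls [10,11]. Producing analytic functions as averages of martingales goes back to Varopoulos [12]; see also [13]. Stabilizing an iteration by Gaussian noise or exponential weights, and adding the relative entropies of its steps, is standard in differential privacy [14]. Related sampling is used for Lipschitz dynamic programming in [15]. Our lower bound builds on the mechanism of [2, Proposition 14], in which the approximant is controlled from a point where it is small. We refer to [16] for Hardy spaces and to [17] for the probabilistic inequalities.

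## 2. INTERIOR STRONG UNICITY

We first characterize the solutions of an analytic minimax problem. From the characterization we obtain an error bound, a Lipschitz estimate, and a smoothness property of the optimal value.

Unless another measure is shown, integrals are over $\mathbb T$ with respect to $dx/2\pi$. Call $K=(K_x)_{x\in\mathbb T}$ *admissible* if

- the $K_x$ are nonempty compact convex subsets of $\mathbb C$ of diameter at most $2$;
- $K_x$ is continuous in $x$ for the Hausdorff distance $d_H$;
- some $F^*\in H^\infty$ satisfies $F^*(e^{ix})\in K_x$ a.e.

For $F\in H^\infty$, $|z|<1$, and $w\in\mathbb C$, put

$$J(F):=\operatorname*{ess\,sup}_x\operatorname{dist}(F(e^{ix}),K_x),\qquad V(z,w):=\min\{J(F):F(z)=w\}.\tag{4}$$

The minimum exists because the sublevel sets of $J$ are closed, bounded, and convex in $H^2$. The function $V(z,\cdot)$ is convex and $1$-Lipschitz, and it vanishes at $F^*(z)$. Also,

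$$\|F_1-F_2\|_\infty\le2+J(F_1)+J(F_2),\qquad |w-F^*(z)|\le2+V(z,w).\tag{5}$$

If $K'$ is a second admissible family, then $J$ and $V$ differ from the corresponding $J'$ and $V'$ by at most $\rho(K,K'):=\max_xd_H(K_x,K'_x)$.

Let $m_z(\zeta):=(z+\zeta)/(1+\bar z\zeta)$ and $\|F\|_z:=\max_{|\zeta|\le1/2}|F(m_z(\zeta))|$. Composition with $m_z$ preserves admissibility, so we may take $z=0$ in the proofs of this section. With $\psi_x(\xi):=\max_{p\in K_x}\operatorname{Re}(\xi p)$, every $h\in H^1$ and $F\in H^\infty$ satisfy

$$\operatorname{Re}(hF)\le\psi_x(h)+J(F)|h|\quad\text{a.e.}\tag{6}$$

**LEMMA 2.** *Let $t:=V(0,w)>0$, let $F$ attain the minimum, and put $\kappa:=t/(2+t)$. There is $h\in H^1$ with $\|h\|_1=1$ such that*

$$\operatorname{Re}(hF)=\psi_x(h)+t|h|\quad\text{a.e.}\tag{7}$$

*The function $q:=h(F-F^*)/(2+t)$ satisfies*

$$\kappa|h|\le\operatorname{Re}q\le|q|\le|h|\quad\text{a.e.}\tag{8}$$

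*Moreover, $h$ has no zeros in the disc, $|h(\zeta)|\ge\kappa/3$ for $|\zeta|\le1/2$, and*

$$V(0,w')\ge t+\operatorname{Re}\big((w'-w)h(0)\big),\qquad\text{for }w'\in\mathbb C.\tag{9}$$

PROOF. The continuous $u:\mathbb T\to\mathbb C$ with $\max_x\operatorname{dist}(u(x),K_x)<t$ form a nonempty open convex set. This set contains no function of the disc algebra with value $w$ at $0$. Separate the two sets by a measure of norm one. The measure annihilates the disc algebra functions vanishing at $0$, so by the F. and M. Riesz theorem it has a density $h\in H^1$. Hence

$$\operatorname{Re}\int hu\le\operatorname{Re}(wh(0))$$

for all such $u$.

This inequality extends to measurable $u$ with $\operatorname{dist}(u(x),K_x)\le t$. To see this, approximate $u$ a.e. by continuous functions and project their values onto the closed $t_j$-neighborhood of $K_x$, where $t_j\uparrow t$. Maximizing pointwise now gives

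$$\int(\psi_x(h)+t|h|)\le\operatorname{Re}(wh(0))=\operatorname{Re}\int hF.$$

Together with (6), this proves (7).

Subtracting (6) for $F^*$ from (7), and using (5), we get (8). By the Poisson formula, $|h(\zeta)|\ge\operatorname{Re}q(\zeta)\ge\kappa(1-|\zeta|)/(1+|\zeta|)$. Finally, (9) follows by integrating (7), and (6) for a minimizer at $w'$. ∎

**THEOREM 3.** *Let $K$ be admissible, $t:=V(z,w)>0$, and let $F$ attain the minimum in (4). Then every $\tilde F\in H^\infty$ with $\tilde F(z)=w$ satisfies*

$$\|\tilde F-F\|_z\le12\left(1+\frac2t\right)\big(J(\tilde F)-t\big).$$

PROOF. Put $p:=h(F-\tilde F)$ and $e:=J(\tilde F)-t$. By (6) and (7), $\operatorname{Re}p\ge-e|h|$ a.e. Since $p(0)=0$, it follows that $\|\operatorname{Re}p\|_1\le2e$. For $|\zeta|\le1/2$, the Schwarz formula gives

$$|p(\zeta)|=\left|\int\frac{2\zeta}{e^{ix}-\zeta}\operatorname{Re}p\,\right|\le4e.$$

Divide by $|h(\zeta)|\ge\kappa/3$. ∎

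In particular, the minimizer is unique when $V(z,w)>0$. We denote it by $F_{z,w}$. Cheney's argument now gives a Lipschitz estimate.

**COROLLARY 4.** *Let $K,K'$ be admissible, $t:=V(z,w)>0$, and $V'(z,w')>0$. Then*

$$\|F_{z,w}-F'_{z,w'}\|_z\le25\left(1+\frac2t\right)\big(\rho(K,K')+|w-w'|\big).$$

PROOF. Apply Theorem 3 to $\tilde F:=F'_{z,w'}+w-w'$, for which $J(\tilde F)\le t+2\rho(K,K')+2|w-w'|$. ∎

The next lemma shows that noise of mean zero has only a second-order effect on the optimal value.

**LEMMA 5.** *Let $K$ be admissible, $0<\eta\le1/2$, and $\Psi(z,w):=(V(z,w)-3\eta)_+^2$. If $\gamma$ is a square-integrable complex random variable with mean zero, then*

$$\mathbb E\,\Psi(z,w+\gamma)\le\Psi(z,w)+C\eta^{-2}\,\mathbb E|\gamma|^2.$$

PROOF. In this proof, primes refer to a second value $w'$ for the same family $K$. Suppose that $t=V(0,w)$ and $t'=V(0,w')$ are positive, and take $h,h'$ from Lemma 2. We claim that

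$$|h(0)-h'(0)|\le\frac{98}{t\kappa^2}\,|w-w'|.\tag{10}$$

Write $h=R^2$ and $h'=R'^2$ with $R,R'$ unit vectors in $H^2$. Choose the signs so that $R'(0)/R(0)=\lambda+i\mu$ with $\lambda\ge0$ and $\mu$ real. On $\mathbb T$, write $R'/R=\lambda+a+ib$ with real functions $a,b$. Let $\|\cdot\|_h$ be the $L^2$ norm with weight $|h|$, so that $\|1\|_h=\|R'/R\|_h=1$.

The mean value property of the $H^1$ function $(R'-\lambda R)^2(F-F^*)$ gives

$$\int(a+ib)^2q=-\mu^2q(0).$$

Taking real parts and using (8), we obtain

$$\kappa\big(\|a\|_h^2+\mu^2\big)\le\|b\|_h^2+2\|a\|_h\|b\|_h.$$

Thus $(\|a\|_h^2+\mu^2)^{1/2}\le3\|b\|_h/\kappa$, and $|\lambda-1|\le\|a+ib\|_h\le4\|b\|_h/\kappa$. Since $|R(0)|,|R'(0)|\le1$,

$$|h(0)-h'(0)|\le2|\lambda+i\mu-1|\le14\|b\|_h/\kappa.\tag{11}$$

On the other hand, (7) and $J(F)=t$ force $F-t\bar h/|h|\in K_x$ a.e. Therefore

$$\operatorname{Re}(h'F)\le\psi_x(h')+t\,\frac{\operatorname{Re}(h'\bar h)}{|h|}=\psi_x(h')+t|h'|-2tb^2|h|.$$

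Integrate this, and use (7) for $h'$ and then (9). We get

$$2t\|b\|_h^2\le t-t'-\operatorname{Re}\big((w-w')h'(0)\big)\le|w-w'|\,|h(0)-h'(0)|.$$

This and (11) prove (10).

Now put $\nabla(w):=2(t-3\eta)h(0)$ if $t>3\eta$, and $\nabla(w):=0$ otherwise. By (9),

$$\Psi(0,w')\ge\Psi(0,w)+\operatorname{Re}\big((w'-w)\nabla(w)\big).$$

If $\min\{t,t'\}\le3\eta$, then $|\nabla(w)-\nabla(w')|\le2|w-w'|$. Otherwise (10) gives

$$|\nabla(w)-\nabla(w')|\le2|t-t'|+2t|h(0)-h'(0)|\le C\eta^{-2}|w-w'|.$$

Consequently,

$$\Psi(0,w+\gamma)-\Psi(0,w)\le\operatorname{Re}\big(\gamma\nabla(w+\gamma)\big)\le\operatorname{Re}\big(\gamma\nabla(w)\big)+C\eta^{-2}|\gamma|^2.$$

Take expectations. ∎

## 3. LIPSCHITZ CONSTANTS

Corollary 4 controls a minimizer only near the point $z$. To reach the scale of polynomials of degree $n$ at the boundary, we move $z$ about $\log n$ times and solve (4) again after each move. Direct iteration would multiply the local constants and give a power of $n$. Instead we add a little noise at each step and compare probability laws, whose relative entropies add.

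For $M\ge2$, let $\mathcal K_M$ consist of the admissible families with $K_x\subset\{|w|\le M\}$ and $d_H(K_x,K_y)\le M|e^{ix}-e^{iy}|$.

**THEOREM 6.** *Let $M\ge2$, $0<\eta\le1/2$, and $\ell:=\log(M/\eta)$. There is a map $K\mapsto u_K$ from $\mathcal K_M$ to the disc algebra such that $\operatorname{dist}(u_K(e^{ix}),K_x)\le C\eta$ for all $x$, and*

$$\|u_K-u_{K'}\|_\infty\le C\min\{\eta^{-4}\ell,\ \eta^{-1}\ell^{5/2}\}\,\rho(K,K').$$

PROOF. Let $P(z,x):=(1-|z|^2)/|e^{ix}-z|^2$. By the strict Cauchy–Schwarz inequality, $\lambda:=\int P(1/2,x)^{1/2}<1$. Let $N$ be the least integer with $M\lambda^N\le\eta$. Then $N\le C\ell$.

A *path* is a sequence $z_0=0,z_1,\dots,z_N$ with $z_{j+1}=m_{z_j}(\zeta_j)$ and $|\zeta_j|=1/2$. A *rule* assigns to each $K$ a random initial value $w_0$. It also assigns to each $(K,z,w)$, measurably in $(z,w)$, a random function $\Phi\in H^\infty$ with $\mathbb E\Phi(z)=w$. Along a path, a rule generates the Markov chain

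$$w_{j+1}:=\Phi_j(z_{j+1}),$$

where $\Phi_j$ is drawn according to $(K,z_j,w_j)$.

Proposition 10 provides a rule such that, along every fixed path,

$$\mathbb E\,V(z_j,w_j)^2\le C\eta^2,\qquad\text{for }0\le j\le N,\tag{12}$$

$$D(w_N\,\|\,w'_N)\le CL^2\delta^2,\qquad\text{if }\delta:=\rho(K,K')\le\eta/2.\tag{13}$$

Here $D$ is the relative entropy of the two laws, $w'_j$ is the chain for $K'$, and

$$L:=\min\{N\eta^{-4},\ N^{3/2}\eta^{-1}\log(MN/\eta)\}.\tag{14}$$

Now choose the $\zeta_j$ independently and uniformly on $|\zeta|=1/2$, independently of the randomness in the rule. Define

$$u_K(e^{ix}):=\mathbb E\big[w_NP(z_N,x)\big].$$

This function is continuous, since $|z_N|$ is bounded away from $1$. The function $\Phi_j$ is chosen independently of $\zeta_j$. Hence the mean value property gives, for $k\ge1$,

$$\mathbb E[w_{j+1}z_{j+1}^k]=\mathbb E[\Phi_j(z_j)z_j^k]=\mathbb E[w_jz_j^k].$$

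It follows that $\int u_Ke^{ikx}=\mathbb E[w_Nz_N^k]=0$. Thus $u_K$ belongs to the disc algebra.

Fix $x$. Since $P(\cdot,x)$ is harmonic, $\mathbb EP(z_N,x)=1$. Let $\mathbb E_x$ denote expectation with the density $P(z_N,x)$, so that $u_K(e^{ix})=\mathbb E_xw_N$. This density depends only on the path. It therefore leaves the conditional law of the chain, given the path, unchanged.

We have $P(m_z(\zeta),x)=P(z,x)P(\zeta,y)$, where $e^{iy}=m_z^{-1}(e^{ix})$. Hence $\mathbb EP(z_N,x)^{1/2}=\lambda^N$. Since $P(z,x)\le2/|e^{ix}-z|$,

$$\mathbb E_x|z_N-e^{ix}|^{1/2}\le\sqrt2\,\lambda^N.$$

Represent $w_N$ as the Poisson integral of a minimizer for $V(z_N,w_N)$. By convexity and the Cauchy–Schwarz inequality,

$$\begin{aligned}\operatorname{dist}(w_N,K_x)&\le V(z_N,w_N)+M\int_{\mathbb T}|e^{iy}-e^{ix}|P(z_N,y)\frac{dy}{2\pi}\\&\le V(z_N,w_N)+M\big(2|z_N-e^{ix}|\big)^{1/2}.\end{aligned}$$

Applying $\mathbb E_x$ and (12), we get $\operatorname{dist}(u_K(e^{ix}),K_x)\le C\eta+2M\lambda^N\le C\eta$.

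It remains to compare $K$ and $K'$. If $\delta>\eta/2$, then $\|u_K-u_{K'}\|_\infty\le2+\delta+C\eta\le CL\delta$. Otherwise, fix a path. Let $p,p'$ be the densities of $w_N-F^*(z_N)$ and $w'_N-F^*(z_N)$ with respect to a common measure $\nu$. Their second moments are at most $C$, by (5) and (12). Since $\int(\sqrt p-\sqrt{p'})^2d\nu\le D(w_N\|w'_N)$, (13) gives

$$\left|\int y\,(p-p')\,d\nu\right|\le\left(2\int|y|^2(p+p')\,d\nu\right)^{1/2}D(w_N\|w'_N)^{1/2}\le CL\delta.$$

Averaging over paths with $\mathbb E_x$, we obtain $|u_K(e^{ix})-u_{K'}(e^{ix})|\le CL\delta$. The theorem follows from (14) and $N\le C\ell$. ∎

We now pass to polynomials. Let $\sigma_m$ be the Fejér operator, with multiplier $(1-|k|/m)_+$. Through the substitution $\cos x$, we identify $C[-1,1]$ with the even functions on $\mathbb T$, and $\mathcal P_n$ with the even elements of $\mathcal T_n$.

**THEOREM 7.** *For $n\ge3$ and $0<\varepsilon\le1$,*

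$$\Lambda_\varepsilon(\mathcal P_n)\le\Lambda_\varepsilon(\mathcal T_n)\le C\min\{\varepsilon^{-5}\log n,\ \varepsilon^{-1}\log^{7/2}(n/\varepsilon)\}.$$

PROOF. If $A$ is an $\varepsilon$-selection onto $\mathcal T_n$, then the even part of $Af$, for even $f$, defines one onto $\mathcal P_n$. This proves the first inequality, in fact for every $\varepsilon>0$. Let $G=\mathcal T_n$. We first work on

$$\mathcal D:=\{f:\operatorname{dist}(f,G)\le1,\ \|f\|\le72n^2\}.$$

*Step 1: the family $K$.* The operator $W:=2\sigma_{2n}-\sigma_n$ has norm at most $3$, fixes $G$, and maps into $\mathcal T_{2n}$. With $|x-y|$ the distance on $\mathbb T$, define for $f\in\mathcal D$

$$\begin{aligned}l(x)&:=Wf(x)+\max_y\{(f-Wf)(y)-1-6n|x-y|\},\\ r(x)&:=Wf(x)+\min_y\{(f-Wf)(y)+1+6n|x-y|\}.\end{aligned}$$

Choose $g^*\in G$ with $\|f-g^*\|\le1$. By Bernstein's inequality, $g^*-Wf=W(g^*-f)$ is $6n$-Lipschitz. Therefore

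$$f-1\le l\le g^*\le r\le f+1,$$

and $l-g^*$, $r-g^*$ are $12n$-Lipschitz. The segments $K_x:=e^{inx}[l(x),r(x)]$ form an admissible family, with $F^*=e^{inx}g^*$. This family belongs to $\mathcal K_M$ with $M=Cn^3$, and the map $f\mapsto K$ is $7$-Lipschitz.

*Step 2: return to real polynomials.* For $u$ in the disc algebra, let

$$\Pi u:=2\operatorname{Re}(e^{-inx}\sigma_{2n}u)\in G.$$

Then $\|\Pi\|\le2$. Let $\tau_n$ be the Fourier multiplier $\max\{-1,\min\{1,k/n\}\}$. It maps real functions to purely imaginary ones. The function $v:=e^{-inx}u$ has no frequencies below $-n$, so

$$\Pi u=\operatorname{Re}(v-\tau_nv)=\operatorname{Re}v-i\tau_n\operatorname{Im}v.\tag{15}$$

In particular, $\Pi F^*=g^*$. Take $u=u_K$ from Theorem 6 and set $A_0f:=g:=\Pi u_K$. Then

$$|\operatorname{Im}v|\le C\eta,\qquad l-C\eta\le\operatorname{Re}v\le r+C\eta,\qquad\|g-g^*\|\le C.$$

Let $m=2^sn$, where $\eta^{-2}\le2^s<2\eta^{-2}$. For each $j$, the multiplier $\tau_j-\tau_{2j}$ is half the difference of two translated Fejér multipliers, so its operator norm is at most $1$. Also, $\|\tau_m\sigma_m\|\le1$ by Bernstein's inequality. Hence $\|\tau_n\sigma_m\|\le s+1$, and (15) yields

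$$\sigma_m(g-l)\ge-C\eta\log(1/\eta).$$

The function $g-l=(g-g^*)+(g^*-l)$ is bounded by $C$ and is $Cn$-Lipschitz. Its increments are thus at most $C(n|x-y|)^{1/2}$, so it differs from $\sigma_m(g-l)$ by at most $C(n/m)^{1/2}\le C\eta$. The same argument applies to $r-g$. We conclude that

$$\|f-A_0f\|\le1+C\eta\log(1/\eta)\le1+\varepsilon,$$

if $\eta:=c\varepsilon/\log(2/\varepsilon)$ with $c$ small enough. With this choice, $\ell\le C\log(n/\varepsilon)$. By Theorem 6, $A_0$ is Lipschitz on $\mathcal D$ with a constant

$$L_0\le C\min\{\varepsilon^{-5}\log n,\ \varepsilon^{-1}\log^{7/2}(n/\varepsilon)\}.$$

*Step 3: extension to all data.* Let $S_n$ be the Fourier projection onto $G$. We need only $\|S_n\|\le3n$. If $\operatorname{dist}(f,G)\le1$, let $R(f)$ be the average of $(f-g)-A_0(f-g)$ over the ball

$$\{g\in G:\|g-S_nf\|\le36n^2\}.$$

All these $f-g$ lie in $\mathcal D$. We have $f-R(f)\in G$, $\|R(f)\|\le1+\varepsilon$, and $R(f+g)=R(f)$ for $g\in G$.

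If $\|f-f'\|=\delta$, the centers of the two balls differ by at most $3n\delta$. Since $\dim G\le3n$, the balls share a fraction at least $1-\delta/8$ of their volume. Thus $\|R(f)-R(f')\|\le(L_0+1)\delta+4\delta/8$. By invariance under $G$,

$$\|R(f)-R(f')\|\le(L_0+2)\operatorname{dist}(f-f',G).$$

For arbitrary $f$, put $e:=\operatorname{dist}(f,G)$. Define $Af:=f-eR(f/e)$ if $e>0$, and $Af:=f$ if $e=0$. This is an $\varepsilon$-selection. If $e\ge e'>0$ and $\|f-f'\|=\delta$, then $e'\operatorname{dist}(f/e-f'/e',G)\le2\delta$. Hence

$$\|Af-Af'\|\le\delta+2(e-e')+2(L_0+2)\delta\le(2L_0+7)\delta.$$

The same bound is immediate when $e'=0$. ∎

For the lower bound, we encode a random polynomial in data placed near the zeros of $\cos mx$. Changes of order $\varepsilon$ in these data force changes of order one in the approximant. An average of the derivative of $A$ then supplies the factor $\log n$.

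**THEOREM 8.** *For $n\ge3$ and every $\varepsilon>0$,*

$$\Lambda_\varepsilon(\mathcal P_n)\ge c\left(1+\frac1\varepsilon\right)\log n.$$

PROOF. Let $A$ be an $L$-Lipschitz $\varepsilon$-selection onto $\mathcal P_n$. It is a retraction, so $L\ge c\log n$ by the two theorems quoted in Section 1. Let $B$ be a large absolute constant, fixed below, and put $Q:=2B^2$. It remains to treat $\varepsilon\le1/(18QB)$. Define $\theta\in(0,\pi/2]$ by $\sin\theta=18QB\varepsilon$, and put

$$d:=\lfloor n/3\rfloor,\qquad m:=n-d,\qquad\sigma:=\sigma_{d+1},\qquad N:=\sum_{k=1}^d\frac1k.$$

*Step 1: the data.* Let $x_j:=(j+\frac12)\pi/m$ for $0\le j<2m$. Let $Z$ consist of the points $x_j$ and $x_j+\theta/m$, reduced to $[0,\pi]$ by evenness. For $X=\sum_{0<|k|\le d}\xi_ke^{ikx}$ with real $\xi_k$, define the even functions

$$Y:=\cos(mx)\operatorname{Re}(e^{-idx}\sigma X),\qquad t:=\sigma\big[B^{-1}+2(|X|-B^2/4)_+\big],$$

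$$a:=\frac{Y-t|\cos mx|}{Q},\qquad b:=\frac{Y+t|\cos mx|}{Q}.$$

Let $\Xi(X):=Qg_{a,b}\in\mathcal P_n$, with $g_{a,b}$ from Proposition 11. Since $|\cos mx|\le\theta$ on $Z$,

$$\|\Xi(X_1)-\Xi(X_2)\|\le3\theta L\|X_1-X_2\|,\qquad\|\Xi(X)\|\le6Q.\tag{16}$$

*Step 2: $\Xi(X)$ is close to $Y$.* Take $\xi_k=0$ for $k<0$ and $\xi_k=\gamma_k/\sqrt{kN}$ for $k>0$, with independent standard real Gaussians $\gamma_k$. Then $\mathbb E|X(x)|^2=1$ and $\mathbb E|X(x)|^4\le3$. By Proposition 13, the BMO seminorm $\|X\|_*$ exceeds $B$ with probability at most $e^{-cB^2}$.

Suppose that $\|X\|_*\le B$, and take $\tilde X$ from Proposition 12. The polynomial

$$g^*:=Q^{-1}\cos(mx)\operatorname{Re}(e^{-idx}\sigma\tilde X)\in\mathcal P_n$$

satisfies $\|g^*\|\le1$ and $a\le g^*\le b$. By Proposition 11, $U:=\Xi(X)-Y\in\mathcal P_n$ satisfies

$$|U|\le t|\cos mx|+9Q\varepsilon\quad\text{on }Z.\tag{17}$$

Since $n<2m$, each residue class modulo $2m$ contains at most two frequencies of $U$, and they differ by $2m$. For complex $\alpha,\beta$,

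$$|\alpha+\beta|^2+|\alpha+\beta e^{-2i\theta}|^2\ge(2-2\cos\theta)(|\alpha|^2+|\beta|^2),$$

and $2-2\cos\theta\ge\sin^2\theta$. The discrete Parseval identity therefore gives

$$\sin^2\theta\,\|U\|_2^2\le\frac1{2m}\sum_j\big(|U(x_j)|^2+|U(x_j+\theta/m)|^2\big).$$

The degree of $t^2$ is less than $2m$, so its average over either grid is $\|t\|_2^2$. By (17) and the choice of $\theta$, we get $\|U\|_2\le\|t\|_2+1/B$.

Since $(|X|-B^2/4)_+\le|X|^2/B^2$, we have $\mathbb E\|t\|_2^2\le C/B^2$. On the exceptional event, use $\|U\|_2\le6Q+\|X\|_2$ and the Cauchy–Schwarz inequality. Altogether,

$$\mathbb E\|U\|_2^2\le C/B^2.$$

Let $\varphi_k(g):=2\int g(x)\cos((n-k)x)$. We have

$$Y=\sum_{k=1}^d\Big(1-\frac k{d+1}\Big)\xi_k\cos(mx)\cos((d-k)x),$$

so $\xi_k\varphi_k(Y)\ge\frac12(1-\frac k{d+1})\xi_k^2$ for $1\le k\le d$. As $d/(d+1)\le N/2$, the expectations of these terms sum to at least $1/4$. Also, $\sum_{k=1}^d\varphi_k(U)^2\le2\|U\|_2^2$. We can therefore fix $B$ so large that

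$$\mathbb E\sum_{k=1}^d\xi_k\varphi_k(\Xi(X))\ge\frac14-\frac CB\ge\frac18.\tag{18}$$

*Step 3: averaging the derivative.* Give the coefficients $\xi_k$, $k<0$, independent centered Gaussian values of small variance. By Rademacher's theorem, $\Xi$ almost surely has a derivative $\Delta$ at $X$, and $\|\Delta\|\le3\theta L$ by (16). Write $e_k(y):=e^{iky}$. Gaussian integration by parts gives

$$\mathbb E\sum_{k=1}^d\xi_k\varphi_k(\Xi(X))=\frac1N\,\mathbb E\sum_{0<|k|\le d}\frac{\varphi_k(\Delta e_k)}k.\tag{19}$$

The terms with $k<0$ could be included because those $\varphi_k$ vanish on $\mathcal P_n$. The last sum equals $2\int(\Delta u_x)(x)$, where

$$u_x:=\sum_{0<|k|\le d}\frac{\cos((n-k)x)}k\,e_k.$$

The classical bound $|\sum_{k=1}^dk^{-1}\sin ky|\le2$ shows that $\|u_x\|\le4$. Hence (19) is at most $24\theta L/N$. Letting the added variance tend to zero and using (18), we obtain

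$$L\ge\frac N{192\,\theta}\ge c\,\frac{\log n}\varepsilon.\qquad∎$$

Since $\Lambda_\varepsilon$ is nonincreasing in $\varepsilon$, Theorems 7 and 8 have the following consequence.

**COROLLARY 9.** *For every fixed $\varepsilon>0$, both $\Lambda_\varepsilon(\mathcal P_n)$ and $\Lambda_\varepsilon(\mathcal T_n)$ have exact order $\log n$ as $n\to\infty$.*

## 4. CONSTRUCTION OF FUNCTIONS

We first construct the rule used in Theorem 6, and then the functions used in Theorem 8.

Two standard facts about exponential weights will be needed. Let $\Theta$ be convex on $\mathbb R^p$ and tend to infinity at infinity. Let $y$ have density proportional to $e^{-\beta\Theta}$. Then

$$\big(\mathbb E(\Theta(y)-\min\Theta)^2\big)^{1/2}\le3p/\beta.\tag{20}$$

Indeed, suppose that $\min\Theta=\Theta(0)=0$, and let $r=1/(2p)$. The inequality $\Theta((1-r)y)\le(1-r)\Theta(y)$ gives $\mathbb Ee^{r\beta\Theta}\le(1-r)^{-p}\le2$, which implies (20). Next, let $y'$ correspond to $\Theta'$, where $|\Theta-\Theta'|\le\delta$. By Hoeffding's lemma,

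$$D(y\|y')=\log\mathbb Ee^{\beta(\Theta-\Theta')(y)}-\beta\,\mathbb E(\Theta-\Theta')(y)\le\beta^2\delta^2/2.\tag{21}$$

**PROPOSITION 10.** *Let $M\ge2$, $0<\eta\le1/2$, and $N\ge1$. There is a rule on $\mathcal K_M$ that satisfies (12) and (13) along every path, with $L$ given by (14).*

PROOF. Let $w_0$ have density proportional to $e^{-V(0,w)/\eta}$. By (20) and (21),

$$\mathbb EV(0,w_0)^2\le36\eta^2,\qquad D(w_0\|w'_0)\le\delta^2/\eta^2.$$

We use the chain rule and the monotonicity of relative entropy. They show that $D(w_N\|w'_N)$ is at most $D(w_0\|w'_0)$ plus $N$ times the supremum of the relative entropy of one step, started from the same $(z,w)$ for $K$ and $K'$. We give one rule for each term of (14), and use the rule with the smaller term.

*First rule.* If $V(z,w)<3\eta$, there are unique $s_+,s_->0$ with $V(z,w\pm s_\pm)=3\eta$. By (5), $s_\pm\le7$. Put

$$F^\flat:=\frac{s_-F_{z,w+s_+}+s_+F_{z,w-s_-}}{s_++s_-}.$$

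For arbitrary $w$, let $\chi:=\min\{1,(V(z,w)/\eta-1)_+\}$ and

$$\Omega:=\chi F_{z,w}+(1-\chi)F^\flat,$$

where a term with coefficient zero is omitted. Then

$$\Omega(z)=w,\qquad J(\Omega)\le\max\{V(z,w),3\eta\}.\tag{22}$$

Corollary 4, applied to the families pulled back by $m_z$, shows that $\Omega(m_z(\zeta))$ is continuous in $(z,w,\zeta)$ for $|\zeta|\le1/2$.

We claim that, if $\delta=\rho(K,K')\le\eta/2$, the functions built for $K$ and $K'$ at the same $(z,w)$ satisfy

$$\|\Omega-\Omega'\|_z\le C\delta/\eta^2.\tag{23}$$

If $\chi$ or $\chi'$ is positive, then both optimal values exceed $\eta/2$. Corollary 4 gives $\|F_{z,w}-F'_{z,w}\|_z\le C\delta/\eta$.

If $\chi$ or $\chi'$ is less than $1$, then both optimal values are less than $5\eta/2$. Suppose, for example, that $s'_+\ge s_+$. By convexity,

$$3\eta+\delta\ge V(z,w+s'_+)\ge3\eta+\frac\eta2\left(\frac{s'_+}{s_+}-1\right).$$

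Thus the ratios $s'_\pm/s_\pm$ and their reciprocals are at most $1+2\delta/\eta$. The endpoints and the weights in $F^\flat$ therefore change by at most $C\delta/\eta$. By Corollary 4 and (5), $F^\flat$ changes by at most $C\delta/\eta^2$ in $\|\cdot\|_z$.

Finally, $|\chi-\chi'|\le\delta/\eta$. If $\chi\ne\chi'$, then both preceding cases apply, and $\|F_{z,w}-F^\flat\|_\infty\le5$ by (5). This proves (23).

Now let $\Phi:=\Omega+\gamma$, where the constant $\gamma$ has independent centered Gaussian real and imaginary parts, each of variance $\eta^4/N$. By (22), the function $\Omega_j$ used at step $j$ satisfies

$$\Psi(z_{j+1},\Omega_j(z_{j+1}))\le\Psi(z_j,w_j).$$

By Lemma 5, each step therefore increases $\mathbb E\Psi$ by at most $C\eta^2/N$. This proves (12). By (23), the relative entropy of one step is at most

$$\frac{(C\delta/\eta^2)^2}{2\eta^4/N}\le CN\eta^{-8}\delta^2.$$

Summing over the steps proves (13) with $N\eta^{-4}$ in place of $L$.

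*Second rule.* Let $k:=\lceil\log_2(MN/\eta)\rceil$ and $\beta:=kN/\eta$. The complex polynomials $y$ of degree at most $k$ with $y(0)=w$ form a real affine space of dimension $2k$. On it, define

$$\Theta(y):=\inf_{F\in H^\infty}\big\{J(F)+\|F-y\circ m_z^{-1}\|_z\big\}.$$

This function is convex and depends continuously on $(z,y)$. It tends to infinity with $y$, because $\|F\|_\infty\le M+J(F)$. Draw $y$ with density proportional to $e^{-\beta\Theta}$, and put $\Phi:=y\circ m_z^{-1}$. Then $\Phi(z)=w$.

Adding a constant to $F$ shows that $V(m_z(\zeta),y(\zeta))\le\Theta(y)$ for $|\zeta|=1/2$. Taking for $y$ the Taylor polynomial of $F\circ m_z$, where $F$ is a minimizer in (4), we also get

$$\min\Theta\le V(z,w)+2^{-k}(M+V(z,w)).$$

By (20), the numbers $v_j:=(\mathbb EV(z_j,w_j)^2)^{1/2}$ satisfy $v_{j+1}\le(1+1/N)v_j+7\eta/N$. This proves (12). Replacing $K$ by $K'$ changes $\Theta$ by at most $\delta$. Hence (21) gives

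$$D(w_N\|w'_N)\le CN\beta^2\delta^2=CN^3k^2\eta^{-2}\delta^2,$$

which is (13) with the second term of (14). ∎

The next construction forces a selection to respect prescribed upper and lower bounds.

**PROPOSITION 11.** *Let $0<\varepsilon\le1$, let $A$ be an $L$-Lipschitz $\varepsilon$-selection onto $\mathcal P_n$, and let $Z\subset[0,\pi]$ be finite. There is a map $(a,b)\mapsto g_{a,b}$ from $\mathbb R^Z\times\mathbb R^Z$ to $\mathcal P_n$, $L$-Lipschitz for the maximum norm and with $\|g_{a,b}\|\le6$, that has the following property. If some $g^*\in\mathcal P_n$ satisfies $\|g^*\|\le1$ and $a\le g^*\le b$ on $Z$, then*

$$a-9\varepsilon\le g_{a,b}\le b+9\varepsilon\quad\text{on }Z.$$

PROOF. Truncate $a$ and $b$ to $[-1,1]$. This preserves the hypothesis on $g^*$ and, under that hypothesis, only strengthens the conclusion. For $s\in Z$, choose continuous functions $\phi_s^\pm:[0,\pi]\to[0,1]$ with maximum $1$, supported within $\varepsilon/n$ of $s$, with all supports pairwise disjoint. Put

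$$f:=\sum_{s\in Z}\big((a(s)+1)\phi_s^++(b(s)-1)\phi_s^-\big),\qquad g_{a,b}:=Af.$$

The map $(a,b)\mapsto f$ is $1$-Lipschitz, and $\|Af\|\le3\|f\|\le6$.

Suppose that $g^*$ exists. The numbers $0$, $a(s)+1$, and $b(s)-1$ all lie within $1$ of $g^*(s)$. By Bernstein's inequality, $\|f-g^*\|\le1+\varepsilon$. Hence $\|f-Af\|\le1+3\varepsilon$. At a point where $\phi_s^+=1$, this gives $Af\ge a(s)-3\varepsilon$. Since $Af$ is $6n$-Lipschitz, $Af(s)\ge a(s)-9\varepsilon$. The upper bound follows in the same way. ∎

For an arc $I$, let $q_I(X)$ be the standard deviation of $X$ under the uniform distribution on $I$. Put $\|X\|_*:=\sup_Iq_I(X)$. We use Fefferman's theorem [16, Chapter VI] in the following form. There is $c_0>0$ such that every real $\phi$ with $\|\phi\|_*\le c_0$ can be written as a constant plus $\phi_1+\tilde\phi_2$. Here $\phi_1,\phi_2$ are real, $\|\phi_i\|_\infty\le1$, and $\tilde\phi_2$ is the conjugate function.

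**PROPOSITION 12.** *Let $B$ be larger than a suitable absolute constant. Let $X$ be an analytic polynomial with real coefficients and $\|X\|_*\le B$. Then there is $\tilde X\in H^\infty$ with real coefficients such that*

$$|\tilde X|\le2B^2,\qquad|\tilde X-X|\le B^{-1}+2(|X|-B^2/4)_+\quad\text{a.e. on }\mathbb T.$$

PROOF. Apply Fefferman's theorem to $\phi:=c_0(|X|-B^2)/B$. We obtain an analytic function $H$ with $|\operatorname{Im}H|\le1$ in the disc and $|\operatorname{Re}H-\phi|\le1$ a.e. on $\mathbb T$. Put $\tilde X:=X/(1+e^H)$. Since $\operatorname{Re}e^H>0$,

$$|\tilde X|\le|X|\min\{1,e^{1-\phi}\},\qquad|\tilde X-X|\le|X|\min\{1,e^{1+\phi}\}.$$

Where $|X|>2B^2$, we get $|\tilde X|\le|X|e^{1-c_0|X|/(2B)}\le2B/c_0\le2B^2$. Elsewhere $|\tilde X|\le|X|\le2B^2$.

Where $|X|\le B^2/2$, we get $|\tilde X-X|\le B^2e^{1-c_0B/2}\le1/B$. Elsewhere $|\tilde X-X|\le|X|\le2(|X|-B^2/4)$.

Finally, replace $\tilde X(z)$ by its average with $\overline{\tilde X(\bar z)}$. This makes the coefficients real and preserves both bounds. ∎

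**PROPOSITION 13.** *Let $X=\sum_{k=1}^d\gamma_ke^{ikx}/\sqrt{kN}$, where $N=\sum_{k=1}^d1/k$ and the $\gamma_k$ are independent standard real Gaussians. For $B$ larger than a suitable absolute constant,*

$$\mathbb P(\|X\|_*>B)\le e^{-cB^2}.$$

PROOF. For each arc $I$, the quantity $q_I(X)$ is a seminorm in $(\gamma_k)$, with $\mathbb Eq_I(X)\le1$. Moreover,

$$q_I(X)^2=\frac1{2|I|^2}\iint_{I\times I}|X(x)-X(y)|^2dx\,dy\le\frac12\iint_{\mathbb T^2}\frac{|X(x)-X(y)|^2}{|e^{ix}-e^{iy}|^2}dx\,dy=\frac{2\pi^2}N\sum_k\gamma_k^2.$$

Gaussian concentration gives $\mathbb P(q_I(X)>1+s)\le e^{-Ns^2/(4\pi^2)}$.

Divide $\mathbb T$ into $d^2$ equal arcs. There are at most $d^4\le e^{4N}$ unions of consecutive arcs. Let $q$ be the maximum of $q_I(X)$ over these unions. An arc $I$ of length at least $2\pi/d^2$ lies in such a union of length at most $3|I|$, so $q_I(X)\le\sqrt3\,q$. For a shorter arc,

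$$q_I(X)\le|I|\,\|dX/dx\|_\infty\le2\pi d^{-1/2}\|X\|_2\le2\pi q.$$

Thus $\|X\|_*\le2\pi q$. Since $N\ge1$, the union bound gives, for large $B$,

$$\mathbb P(\|X\|_*>B)\le\exp\left(4N-\frac N{4\pi^2}\Big(\frac B{2\pi}-1\Big)^2\right)\le e^{-cB^2}.\qquad∎$$

## REFERENCES

1. E.W. Cheney, *Introduction to Approximation Theory*, 2nd edition, Chelsea, New York, (1982).
2. M. Bartelt and W. Li, Error estimates and Lipschitz constants for best approximation in continuous function spaces, *Comput. Math. Appl.* **30**, 255–268 (1995).
3. W. Li, Lipschitz continuous metric selections in $C_0(T)$, *SIAM J. Math. Anal.* **21**, 205–220 (1990).
4. A.K. Cline, Lipschitz conditions on uniform approximation operators, *J. Approx. Theory* **8**, 160–172 (1973).
5. S.B. Damelin and M. Werman, Sharp Lipschitz constants for discrete minimax approximation: Mesh extremals and sampled data, arXiv:2204.07949.
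6. J. Lindenstrauss, On nonlinear projections in Banach spaces, *Michigan Math. J.* **11**, 263–287 (1964).
7. Y. Benyamini and J. Lindenstrauss, *Geometric Nonlinear Functional Analysis*, Vol. 1, Amer. Math. Soc., Providence, (2000).
8. P.V. Al'brekht, Orders of moduli of continuity of operators of almost best approximation, *Russian Acad. Sci. Sb. Math.* **83**, 1–22 (1995).
9. A.V. Marinov, The Lipschitz constants of the metric $\varepsilon$-projection operator in spaces with given modules of convexity and smoothness, *Izv. Math.* **62**, 313–318 (1998).
10. J.W. Helton and R.E. Howe, A bang-bang theorem for optimization over spaces of analytic functions, *J. Approx. Theory* **47**, 101–121 (1986).
11. H. Alexander and J. Wermer, Polynomial hulls with convex fibers, *Math. Ann.* **271**, 99–109 (1985).
12. N.Th. Varopoulos, The Helson–Szegö theorem and $A_p$-functions for Brownian motion and several variables, *J. Funct. Anal.* **39**, 85–121 (1980).
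13. G.A. Edgar, Analytic martingale convergence, *J. Funct. Anal.* **69**, 268–280 (1986).
14. C. Dwork and A. Roth, The algorithmic foundations of differential privacy, *Found. Trends Theor. Comput. Sci.* **9**, 211–407 (2014).
15. T. Gima, S. Kumabe and Y. Yoshida, Courcelle's theorem for Lipschitz continuity, In *Proceedings of the European Symposium on Algorithms*, (2025).
16. J.B. Garnett, *Bounded Analytic Functions*, Academic Press, New York, (1981).
17. S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, Oxford, (2013).
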